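# THE MINIMUM COST FLOW PROBLEM: A TRADE-OFF BETWEEN MEMORY AND THE NUMBER OF PASSES OVER THE ARCS

Claude

*Autonomous unpublished manuscript*

We study the minimum cost flow problem on an $n$-node network without parallel arcs, when its integer data can be read only by scanning the list of arcs. For every $S$ between $n$ and $n^2$ we give a deterministic algorithm that finds an exact optimum with $\tilde O(S)$ bits of memory and $\tilde O(n/\sqrt S)$ passes. Here $\tilde O$ hides powers of the logarithms of $n$ and of the largest datum. Computing time is not restricted, and the optimal flow is written to an output tape. For polynomially bounded data, any polynomial increase over linear memory therefore brings the number of passes polynomially below $\sqrt n$. The best published algorithm uses $\tilde O(n^{3/2})$ memory and $\tilde O(\sqrt n)$ passes. With that memory ours makes $\tilde O(n^{1/4})$ passes.

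*Key words:* Minimum Cost Network Flow, Streaming Algorithm, Path Following, Expander.

Consider a directed network $(N,A)$ with $n$ nodes, $A\subseteq N\times N$, and finite integer costs $c_{ij}$ and bounds $d_{ij}\le k_{ij}$. Our subject is the circulation problem

$$\text{(P)}\qquad \text{Minimize } \sum_{A} c_{ij}x_{ij}\quad\text{subject to}\quad \sum_j x_{ij}=\sum_j x_{ji}\ \ (i\in N),\qquad d\le x\le k,$$

together with its dual

$$\text{(D)}\qquad \text{Maximize } \sum_A \{d_{ij}(V_{ij})^++k_{ij}(V_{ij})^-\},\quad\text{where } V_{ij}=c_{ij}-U_i+U_j.$$

We write $(z)^+=\max\{0,z\}$ and $(z)^-=\min\{0,z\}$.

Hassin [9] showed that the primal–dual method can be run on the potentials $U$ alone. His tree-search algorithm needs only a few numbers for each node and a forest, and it consults the other arcs by scanning them. It may, however, take very many iterations. This leads to the question of how many scans are needed when the arcs do not fit in memory.

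With $\tilde O(n)$ memory, Liu et al. [14] solve weighted bipartite matching in $\tilde O(\sqrt{|A|})$ passes by a dual interior point method. Assadi et al. [2] find a maximum bipartite matching in $n^{3/4+o(1)}$ passes. Hoppenworth et al. [10] reduce this to $n^{2/3+o(1)}$, and they find shortest paths for nonnegative, polynomially bounded lengths in $n^{1/3+o(1)}$ passes. For general capacities and costs, van den Brand, Song and Weng [4] use $\tilde O(n^{3/2})$ memory and $\tilde O(\sqrt n)$ passes. The term $\sqrt n$ is the iteration count of the method of Lee and Sidford [13]. We know of no earlier algorithm for (P) that goes polynomially below it with $n^{2-\Omega(1)}$ memory.

We prove that, for every $1\le q\le n$, memory $\tilde O(nq)$ and $\tilde O(\sqrt{n/q})$ passes suffice (Theorem 4). We follow a path of smoothed problems, in steps about $\sqrt q$ times longer than usual. Such a step may change some flows by large factors, and we do not know in advance which ones. The smoothing is therefore chosen so that nearly every node can pass flow, in either direction, to a well connected group of other nodes. A network of $\tilde O(nq)$ arcs can then stand in for $(N,A)$ during the step.

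Several ingredients are known. Arc weights of total $\tilde O(n)$ come from [13], although ours are different and depend only on ranks at each node. Partitions into expanders come from [17], and layers of spanners from [12]. Our counting argument follows Kawarabayashi and Thorup [11] in using the fact that dense parts of a simple graph have many nodes.

## 1. Notation and terminology

A *pass* reads every arc once, in any order. A function on the arcs is *described* if its value on an arc can be computed, within the memory bound, from the record of that arc and the contents of the memory.

We first put (P) in a convenient form. Loops and arcs with $d_{ij}=k_{ij}$ are settled separately, and the lower bounds are subtracted. We add a node $0$ and *artificial* arcs $(0,i)$, $(i,0)$ of cost $1+n\max|c_{ij}|$. Their capacities are positive integers, chosen so that filling every arc to half its capacity gives a feasible flow. The problem becomes

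$$\text{Minimize } c\cdot x\quad\text{subject to}\quad \sum_e x_ea_e=b,\qquad 0\le x\le u. \tag{1}$$

Here $a_e$ is the incidence vector of arc $e$, $u_e\ge1$, and $x^\circ=u/2$ is feasible. The dual objective is $D(U)=b\cdot U+\sum u_e(V_e)^-$, with $V_e=c_e-a_e\cdot U$ and $U_0=0$. An optimal flow uses an artificial arc exactly when (P) is infeasible. Otherwise optimal solutions of (1) and of its dual solve (P) and (D).

From now on $n$ counts node $0$ too. The set $A(i)$ of arcs meeting node $i$ has size $n_i$, where $2\le n_i\le 2n$. Let $\Lambda$ bound $n$ and the absolute values of the data of (1), and let $Z=\sum|c_e|u_e$. Fix a large absolute constant $C$, and put

$$\epsilon=\Lambda^{-C},\qquad L=\lceil C^2\log\Lambda\rceil .$$

The symbol $\tilde O$ hides a fixed power of $L$.

All quantities that we compute will be at most $\Lambda^{O(1)}$ in absolute value, and we round them to $O(\log\Lambda)$ bits. An error is *negligible* if it is at most $\Lambda^{-C'}$, where the constant $C'$ can be taken as large as we please. The functions that we minimize have derivatives at most $\Lambda^{O(1)}$, and the smoothed objectives of Section 2 have moduli of strong convexity at least $\Lambda^{-O(1)}$. For these objectives a negligible error in value means a negligible error in the argument. We omit negligible terms from inequalities.

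A described vector $0\le z\le u$ with negligible imbalance can be *repaired* as follows. Mix it with a negligible fraction of $x^\circ$, round, measure the imbalances in one pass, and cancel them on the artificial arcs. The result is exactly feasible and negligibly far from $z$.

## 2. Widths, weights and centers

**Widths.** For $0\le z\le u_e$ define the *margin* $\sigma_e(z)=\min\{z,u_e-z\}+\epsilon$ and the entropy

$$H_e(z)=(z+\epsilon)\log\frac{u_e+2\epsilon}{z+\epsilon}+(u_e-z+\epsilon)\log\frac{u_e+2\epsilon}{u_e-z+\epsilon}.$$

Direct calculation gives

$$\sigma_e\le H_e\le L\sigma_e,\qquad |H_e'|\le L,\qquad 1/\sigma_e\le -H_e''\le 2/\sigma_e. \tag{2}$$

Let $B_e(z',z)=H_e(z)+H'_e(z)(z'-z)-H_e(z')$. Since $\sigma_e$ is 1-Lipschitz,

$$B_e(z',z)\ge\frac{(z'-z)^2}{2\,(\min\{\sigma_e(z),\sigma_e(z')\}+|z'-z|)}. \tag{3}$$

Give each arc a *width* $\rho_e=\exp\lambda_e$. The smoothed primal and dual objectives are

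$$f_\lambda(x)=c\cdot x-\sum_e\rho_eH_e(x_e),\qquad D_\lambda(U)=b\cdot U+\sum_e\min_{0\le z\le u_e}\{V_ez-\rho_eH_e(z)\}.$$

Their optimal values coincide. Let $\tilde x_e$ attain the minimum for arc $e$, and let $\Gamma_e(z)$ be the excess of $V_ez-\rho_eH_e(z)$ over that minimum. Then

$$\Gamma_e(z)\ge\rho_eB_e(z,\tilde x_e),$$

with equality if $0<\tilde x_e<u_e$. For feasible $x$, the *gap* is

$$\Gamma=f_\lambda(x)-D_\lambda(U)=\sum_e\Gamma_e(x_e).$$

As $\Gamma_e(x^\circ_e)\ge |V_e|/2-\rho_eH_e(x_e^\circ)$, the potentials are polynomially bounded whenever the widths and the gap are.

**Weights.** Let $s(z)=1/(1+\exp(-z))$. At node $i$, let $r$ run through those of the numbers $\frac12,1,2,4,\dots$ that are at most $n_i/2$. Define $\zeta_{ir}$ by

$$\sum_{e\in A(i)}s(L(\zeta_{ir}-\lambda_e))=r.$$

The *weight* of arc $e$ is

$$\omega_e=\sum_{i\text{ an end of }e}\Big\{\frac1{n_i}+\sum_r\frac{s(L(\zeta_{ir}-\lambda_e))}{r}\Big\}. \tag{4}$$

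Roughly, for each $r$, node $i$ shares one unit of weight among its $r$ narrowest arcs. We have $1/n\le\omega_e\le10$. The total $\nu=\sum\omega_e$ does not depend on $\lambda$, and $n\le\nu=O(n\log n)$. Moreover $-\omega$ is the gradient of the convex function

$$R(\lambda)=\sum_i\Big\{-\frac1{n_i}\sum_{e\in A(i)}\lambda_e+\sum_r\min_\zeta\Big[-\zeta+\frac1{Lr}\sum_{e\in A(i)}\log\big(1+\exp(L(\zeta-\lambda_e))\big)\Big]\Big\}.$$

Holding the $\zeta_{ir}$ fixed and using $s'\le s$, we obtain

$$R(\lambda+\delta)\le R(\lambda)-\omega\cdot\delta+2L\sum\omega_e\delta_e^2\qquad\text{if }\max|\delta_e|\le1/L. \tag{5}$$

**Lemma 1.** *For every arc $e$ and each end $i$ of $e$,*

$$\sum\{\min(\omega_e,\omega_{e'}):\ e'\in A(i),\ \lambda_{e'}\le\lambda_e+1\}\ge\tfrac18 .$$

**Proof.** If $\lambda_e\le\zeta_{i,1/2}$, then $\omega_e\ge1$ and the term $e'=e$ suffices. Otherwise take the largest $r$ with $\zeta_{ir}<\lambda_e$. Either $n_i<4r$ or $\lambda_e\le\zeta_{i,2r}$, so $\omega_e\ge1/(4r)$.

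The numbers $s(L(\zeta_{ir}-\lambda_{e'}))/r$, for $e'\in A(i)$, add up to 1. Each is at most $\min(\omega_{e'},1/r)\le4\min(\omega_e,\omega_{e'})$. Those with $\lambda_{e'}>\lambda_e+1$ add up to at most $4n\exp(-L)\le\frac12$. ∎

**Centers.** For $\mu>0$ let

$$\Phi_\mu(\lambda)=\mu R(\lambda)-\min f_\lambda,$$

where the minimum is over feasible flows. Let $x(\lambda)$ be the unique minimizer of $f_\lambda$, and put $w_e=\rho_eH_e(x_e(\lambda))$. The gradient of $\Phi_\mu$ is $w-\mu\omega$. By convexity of $R$, for every $\delta$,

$$\Phi_\mu(\lambda+\delta)-\Phi_\mu(\lambda)\ge\big[f_{\lambda+\delta}(x(\lambda))-\min f_{\lambda+\delta}\big]+\sum_e\big[w_e(\exp\delta_e-1)-\mu\omega_e\delta_e\big]. \tag{6}$$

Hence $\Phi_\mu$ has a minimizer $\lambda^*$, the *center*, at which $w^*=\mu\omega^*$. Write $E=\Phi_\mu(\lambda)-\Phi_\mu(\lambda^*)$. Minimizing the last sum in (6) over $\delta$ gives

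$$E\le\sum_e\big[\mu\omega_e\log(\mu\omega_e/w_e)-\mu\omega_e+w_e\big]. \tag{7}$$

Throughout, $1/(8\nu)\le\mu\le3Z$. A triple $(\lambda,x,U)$ with $x$ feasible is *close* if all $|\lambda_e|=O(L)$, $E\le q\mu$ and $\Gamma\le q\mu$. For a given triple we abbreviate $\sigma_e(\tilde x_e)$ to $\sigma_e$. Arc $e$ is *regular* if

$$\sigma_e\ge2\epsilon\quad\text{and}\quad|x_e-\tilde x_e|\le\sigma_e/4.$$

**Theorem 1.** *For a close triple, all but $O(Lnq)$ arcs $e$ are regular and satisfy, at both ends $i$,*

$$\sum\{\min(\sigma_e,\sigma_{e'}):\ e'\in A(i)\text{ regular},\ \rho_{e'}\le21\rho_e\}\ge\frac{\mu}{128L\rho_e}. \tag{8}$$

**Proof.** Let $x^*=x(\lambda^*)$ and $\sigma^*_e=\sigma_e(x^*_e)$. By (2),

$$\sigma^*_e\ge\mu\omega^*_e/(L\rho^*_e). \tag{9}$$

From $f_{\lambda^*}(x^*)\le f_{\lambda^*}(x^\circ)$ and $H_e(x_e^\circ)\ge\frac12$ we get $\rho^*_e\le2(\mu\nu+Z)$. Thus $\sigma_e^*\ge1/(18nL\nu Z)\ge3\epsilon$, if $C$ is large.

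Apply (6) at $\lambda^*$ with $\delta=\lambda-\lambda^*$. It gives

$$\sum\omega^*_e(\exp\delta_e-1-\delta_e)\le q\quad\text{and}\quad f_\lambda(x^*)-\min f_\lambda\le q\mu.$$

The second inequality implies $\sum\Gamma_e(x^*_e)\le2q\mu$. Call $e$ *settled* if

$$|\delta_e|\le1\quad\text{and}\quad\Gamma_e(x_e^*)+\Gamma_e(x_e)\le\rho_e\sigma^*_e/1000.$$

By these bounds and (9), the unsettled arcs have total $\omega^*$-weight $O(Lq)$. For a settled arc, (3) gives first $|x^*_e-\tilde x_e|\le\sigma^*_e/20$ and then $|x_e-\tilde x_e|\le\sigma_e/4$. So settled arcs are regular.

Since $\omega^*_e\ge1/n$, there are $O(Lnq)$ unsettled arcs. Only $O(Lq)$ nodes meet unsettled arcs of total weight $\frac1{16}$ or more, and these nodes meet $O(Lnq)$ arcs. Let $e$ be any remaining arc, and let $i$ be an end of $e$.

In Lemma 1, applied at the center, the settled arcs $e'$ contribute at least $\frac1{16}$. Each of them has $\rho^*_{e'}\le\exp(2)\rho_e$ and $\rho_{e'}\le21\rho_e$. By (9), $\sigma_{e'}\ge\mu\omega^*_{e'}/(8L\rho_e)$, and the same holds for $e$ itself. Summing gives (8). ∎

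## 3. Some existing tools

This section adapts three known methods to our needs.

### 3.1. Partition into expanders

The *volume* of a set of nodes is the sum of their degrees. A graph is an *expander* if every set $T$ with at most half the total volume is left by $\Omega(\operatorname{vol}T/L)$ edges.

We use the following fact [3, 15]. In one pass, a deterministic algorithm with memory $\tilde O(1)$ per node can construct a weighted graph that estimates every cut of a given graph within a factor $1+1/L$. The proof below follows [16] and [6].

**Lemma 2.** *In $\tilde O(1)$ passes and $\tilde O(n)$ memory, one can describe a partition of the edges of a described simple graph into expanders, called pieces, such that each node lies in $O(L)$ pieces.*

**Proof.** It suffices to find node-disjoint induced expanders that contain half the edges, and to repeat on the other edges. Drop isolated nodes, and measure volumes in the whole graph. Put $\phi_j=(1+1/L)^{-2j}/(8L)$.

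A set $Y$ of initial volume $v_0$ is treated in levels $j=1,\dots,L$. At level $j$, estimate the cuts of the graph induced by $Y$. Search for $T\subset Y$ with

$$2^{-j}v_0\le\operatorname{vol}T\le\tfrac12\operatorname{vol}Y$$

and with estimated cut at most $\phi_j\operatorname{vol}T$. If there is one, remove it from $Y$ and search again. Otherwise go to the next level. Stop early if $\operatorname{vol}Y<\frac34v_0$. Treat the removed sets recursively, and also $Y$ if we stopped early. A set that survives all the levels is a single node or induces an expander.

At level 1 any removal causes an early stop. At a later level a second removal does so, for otherwise the union of the two removed sets would have qualified in the last search of the preceding level. Thus a call takes $O(L)$ passes. The recursion has depth $O(L)$, and calls of equal depth run together.

A removal cuts at most $\operatorname{vol}T/(8L)$ edges, and a node lies in a removed set at most $L$ times. So at most a quarter of the edges are cut. ∎

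### 3.2. Routing in an expander

**Lemma 3.** *Let $\varphi_i$ be polynomially bounded supplies with sum zero at the nodes of an expander. In $\tilde O(1)$ passes, with memory $\tilde O(1)$ per node, one can describe a flow $\Delta$ that meets them up to negligible error and satisfies*

$$\max|\Delta_e|=\tilde O\big(\max|\varphi_i|/\deg i\big),\qquad\sum\Delta_e^2=\tilde O\Big(\sum\varphi_i^2/\deg i\Big).$$

**Proof.** Put $\alpha_i=\varphi_i/(2\deg i)$, send $\alpha_i-\alpha_j$ along each edge $ij$, and repeat with the remaining supplies. This is the lazy random walk. It never increases $\max|\varphi_i|/\deg i$. By Cheeger's inequality [5], each repetition multiplies $\sum\varphi_i^2/\deg i$ by at most $1-\Omega(L^{-2})$.

Hence $O(L^3)$ repetitions suffice. The flow of each one satisfies both bounds. The total flow is described by the sum of the vectors $\alpha$. ∎

### 3.3. Rounding

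**Lemma 4.** *Given a described feasible $x$ and potentials $U$ with $c\cdot x-D(U)<1$, two passes and $\tilde O(n)$ further memory suffice to find optimal potentials and to output an optimal integral flow.*

**Proof.** Take $\theta$ uniform in $[0,1)$. Each arc term of $D$ is linear between consecutive integers, so the mean of $D(\lfloor U+\theta\rfloor)$ is $D(U)$. Evaluate the at most $n+1$ distinct roundings in one pass. The best has an integer value less than 1 below the optimum, and so it is optimal.

For the flow we cancel cycles as the arcs arrive, as in [2]. Keep the arcs with fractional flow as a forest. When an arc closes a cycle, push flow around the cycle, in a direction that does not increase the cost, until some flow becomes integral. Output each arc whose flow is integral.

The final forest is empty, since a leaf would contradict the integrality of $b$. The resulting flow is integral and costs at most $c\cdot x$, so it is optimal. ∎

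## 4. A small network

Fix a described close triple. We construct a *small network* with convex costs, whose flows represent deviations from $\tilde x$.

*Step 1:* Give the nodes of $N$ the supplies $\hat b=b-\sum\tilde x_ea_e$. Copy each irregular arc $e$. On it, allow the flow $z-\tilde x_e$ for $0\le z\le u_e$, at cost $\Gamma_e(z)$.

*Step 2:* Divide the regular arcs into *classes* according to the values $\bar\rho,\bar\sigma,\bar u$ of $\rho_e,\sigma_e,u_e$, rounded down to powers of 2. Also separate arcs $(i,j)$ with $i<j$ from those with $i>j$. There are $O(L^3)$ classes, and each is a simple graph. Reverse regular arcs where necessary, replacing $z$ by $u_e-z$, so that $\tilde x_e\le u_e/2$.

*Step 3:* Partition each class into pieces by Lemma 2. For each piece $X$, of a class with values $\bar\rho_X,\bar\sigma_X$, create a node $X$ of supply zero, its *hub*. Join each node $i$ of the piece to the hub by a *spoke*, and put $\kappa_{iX}=\bar\sigma_X\deg_Xi$. The spoke admits a flow $\varphi$ with $|\varphi|\le2\kappa_{iX}$, at cost $\bar\rho_X\varphi^2/(16\kappa_{iX})$.

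The remaining steps are carried out for each class, with its values $\bar\rho,\bar\sigma,\bar u$.

*Step 4:* For each node $i$, consider the pieces $X$, of all classes, that contain $i$ and have $\bar\rho_X\le42\bar\rho$. Give each the score $\min(\bar\sigma,\bar\sigma_X)\deg_Xi$. Call $i$ *anchored* if its scores add up to at least $\mu/(L^2\bar\rho)$. Its *anchor* $X(i)$ is then a piece of largest score, and $M(i)$ is that score.

*Step 5:* Start $t=\lceil q\mu/(\bar\rho\bar\sigma)\rceil$ empty graphs, called *layers*, on the set of anchors. Scan the arcs $(i,j)$ of the class that have both ends anchored. Store each, as an edge $X(i)X(j)$, in the first layer where these two anchors are at distance greater than $L$. If there is no such layer, call the arc *covered*. Count the covered arcs that leave and enter each node.

*Step 6:* Add the following arcs to the small network.

- **Fans.** If $p\ge q$ covered arcs leave $i$, add an arc from $i$ to $X(i)$. If $p\ge q$ covered arcs enter $j$, add an arc from $X(j)$ to $j$. A fan has capacity $2p\bar u$ and unit cost $\bar\rho/16$.
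- **Links.** For each edge of the last layer, join its two hubs in both directions, with infinite capacity and unit cost $\bar\rho/(8L)$.
- **Kept arcs.** Copy every arc of the class, except the covered arcs whose tail has an outgoing fan and whose head has an incoming fan. The copy has capacity $2\bar u$ and unit cost $\bar\rho/4$.

**Theorem 2.** (a) *The construction takes $\tilde O(1)$ passes and $\tilde O(nq)$ further memory.*

(b) *For every $0\le z\le u$, the small network has a flow of cost at most $\sum\Gamma_e(z_e)$ whose net outflow is $\sum(z_e-\tilde x_e)a_e$ on $N$ and zero at the hubs.*

(c) *There is $K=L^{O(1)}$ with the following property. Given a feasible flow of cost $v\le q\mu$ in the small network, one can describe, in $\tilde O(1)$ passes and $\tilde O(nq)$ further memory, a vector $z$ with $\sum z_ea_e=b$ up to negligible error. On the irregular arcs $0\le z_e\le u_e$ and $\sum\Gamma_e(z_e)\le v$. On the regular arcs $z-\tilde x=\Delta'+\Delta''$, where*

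$$|\Delta'_e|\le K\sigma_e,\quad\sum\rho_e(\Delta'_e)^2/\sigma_e\le Kv,\quad0\le\Delta''_e\le Ku_e,\quad\sum\rho_e\Delta''_e\le Kv. \tag{10}$$

**Proof.** Fix a class, and let $\deg i$ denote degrees in that class. Each node lies in $\tilde O(1)$ pieces, and the pieces of the class itself compete in Step 4. So every anchored node satisfies

$$\mu/\bar\rho=\tilde O(M(i)),\qquad\bar\sigma\deg i=\tilde O(M(i)),\qquad M(i)\le\kappa_{i,X(i)}. \tag{11}$$

(a) A regular arc that satisfies (8) has both ends anchored for its own class. By Theorem 1, only $O(Lnq)$ arcs are irregular or have an unanchored end.

Pieces are simple graphs, so $X(i)$ has at least $M(i)/\bar\sigma$ nodes. The sizes of all the pieces add up to $\tilde O(n)$. By (11), the number of anchors is therefore $\tilde O(n\bar\rho\bar\sigma/\mu)$. It is also at most $n$.

A layer has no cycle of length at most $L+1$. It therefore has at most twice as many edges as there are anchors (cf. [1]), since otherwise it would contain a subgraph of minimum degree 3, and hence a short cycle. So the $t$ layers hold $\tilde O(nq)$ edges in all. Finally, at most $2nq$ covered arcs are kept. Summing over the classes proves (a).

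(b) Let $\Delta=z-\tilde x$. An irregular arc carries its own deviation.

If $e$ is regular and $|\Delta_e|\le2\bar\sigma$, send $\Delta_e$ through the hub of its piece. Then a spoke carries a flow $\varphi$ with $|\varphi|\le2\kappa_{iX}$. By the Cauchy–Schwarz inequality, $\varphi^2/\kappa_{iX}\le\sum\Delta_e^2/\bar\sigma$, summed over the arcs that use the spoke. Each arc uses two spokes, and (3) gives $\Gamma_e(z_e)\ge\bar\rho\Delta_e^2/(8\bar\sigma)$. This pays for the spokes.

Any other regular arc has $2\bar\sigma<\Delta_e\le2\bar u$, because $\tilde x_e<2\bar\sigma$. Here (3) gives $\Gamma_e(z_e)\ge\bar\rho\Delta_e/4$. If $e=(i,j)$ is kept, use its copy. If not, use the fan from $i$, then at most $L$ links from $X(i)$ to $X(j)$, and then the fan into $j$. The unit cost is at most $\bar\rho/4$, and the capacities of the fans are respected.

(c) Irregular arcs and kept arcs carry the flows of their copies. We next remove the fans and links of each class. Let $F$ be the total flow on its fans, links and kept arcs. Then

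$$F\le8Lv/\bar\rho\le8Lq\mu/\bar\rho.$$

Divide the flow of an outgoing fan at $i$ equally among the covered arcs $(i,j)$. Each share goes along $(i,j)$, then along the spoke from $j$ to $X(j)$, and then by a *transfer* from $X(j)$ to $X(i)$. Treat incoming fans symmetrically. Regard the flow on a link as a transfer too.

The two hubs of any transfer are within distance $L$ in every layer. Divide the transfer equally among the $t$ layers, using a shortest path in each. To traverse a layer edge that came from the arc $(i,j)$, use the route $X(i),i,j,X(j)$ or its reverse. One pass accumulates all these flows on the spokes and on the stored arcs.

Let $\Delta''$ consist of the flows placed on covered arcs and the flows of the kept arcs. It is nonnegative, is at most $6\bar u$ on each arc, and adds up to at most $F$ on the class. So it satisfies (10).

An arc in a layer receives at most $F/t=\tilde O(\bar\sigma)$ from the transfers. The spoke from $j$ to $X(j)$ receives two kinds of flow:

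- at most $F/q=\tilde O(\mu/\bar\rho)$ from shares of fans, since each fan gives $j$ at most one share;
- at most $\tilde O(\bar\sigma\deg j)$ from transfers.

By (11), both amounts are $\tilde O(\kappa_{j,X(j)})$.

The additions on layer arcs and spokes have total absolute value $O(LF)$, and they occur at widths $O(\bar\rho)$. Their quadratic cost, measured by $\bar\rho\Delta^2/\bar\sigma$ on arcs and by $\bar\rho_X\varphi^2/\kappa_{iX}$ on spokes, is therefore $\tilde O(\bar\rho F)=\tilde O(v)$.

After all classes have been treated, only spokes meet the hubs. The spoke flows add up to zero at each hub, and they satisfy

$$|\varphi_{iX}|=\tilde O(\kappa_{iX}),\qquad\sum\bar\rho_X\varphi_{iX}^2/\kappa_{iX}=\tilde O(v).$$

Replace them by flows inside the pieces, using Lemma 3. These flows, together with the transfers on layer arcs, form $\Delta'$. The two bounds of Lemma 3 give the first two inequalities of (10). ∎

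The vector $z$ of part (c) may violate the bounds. Nevertheless the small network always improves one of the two solutions.

**Theorem 3.** *For a described close triple, $\tilde O(1)$ passes and $\tilde O(nq)$ further memory suffice to change $x$ or $U$ so that the gap is multiplied by at most $1-L^{-O(1)}$, up to negligible error. The flow remains feasible and described.*

**Proof.** Solve the small problem in memory, obtaining its value $v$, an optimal flow and optimal potentials $\pi$. Theorem 2(b) with $z=x$ gives $v\le\Gamma\le q\mu$. Put $\theta=1/(8K)$.

(a) Suppose $v\ge\theta\Gamma/(L^2K)$. From the definitions,

$$D_\lambda(U+\pi)-D_\lambda(U)=\min_{0\le z\le u}\Big\{\sum\Gamma_e(z_e)+\pi\cdot\Big(b-\sum z_ea_e\Big)\Big\}.$$

By Theorem 2(b), the right side is at least the dual value of $\pi$ in the small network, which is $v$. Replace $U$ by $U+\pi$.

(b) Suppose $v<\theta\Gamma/(L^2K)$. Take $z$ from Theorem 2(c), and let $x^+=(1-\theta)x+\theta z$. On an irregular arc the bounds hold, and

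$$\Gamma_e(x^+_e)\le(1-\theta)\Gamma_e(x_e)+\theta\Gamma_e(z_e).$$

On a regular arc write $x^+_e=y+g$, where

$$y=(1-\theta)x_e+\theta\tilde x_e,\qquad g=\theta(\Delta'_e+\Delta''_e).$$

Regularity gives $y\ge\sigma_e/4$ and $u_e-y\ge u_e/4$. By (10), $-\sigma_e/8\le g\le u_e/4$. So the bounds hold here too. Further,

$$\Gamma_e(x_e^+)=\Gamma_e(y)+\Gamma_e'(y)g+\rho_eB_e(y+g,y).$$

By convexity, $\Gamma_e(y)\le(1-\theta)\Gamma_e(x_e)$. By (2),

$$|\Gamma_e'(y)|\le3\rho_e|x_e-\tilde x_e|/\sigma_e\le\rho_e,$$

$$B_e(y+g,y)\le8L\min(|g|,g^2/\sigma_e)\le8L\big(2\Delta''_e+4(\Delta'_e)^2/\sigma_e\big).$$

By (3), $\sum\rho_e(x_e-\tilde x_e)^2/\sigma_e\le3\Gamma$, summed over the regular arcs. Using (10) and the Cauchy–Schwarz inequality, we find that the new gap is at most

$$(1-\theta)\Gamma+3\theta\sqrt{3\Gamma Kv}+50LKv\le(1-\theta/2)\Gamma.$$

Repair $x^+$ and take it as the new $x$. ∎

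## 5. A path-following algorithm

Put $\eta=L^{-3}$ and $h=\frac12\sqrt{q/\nu}$. The widths are updated by the rule

$$\lambda_e\leftarrow\lambda_e+\delta_e,\qquad\delta_e=\eta\,\frac{\mu\omega_e-w_e}{\mu\omega_e+w_e}. \tag{12}$$

Progress is measured by

$$\chi=\sum_e\frac{(\mu\omega_e-w_e)^2}{\mu\omega_e+w_e}.$$

*Step 1:* Set $\mu=3Z$, $\lambda=0$, $x=x^\circ$ and $U=0$. Treat the costs as zero, so that $x^\circ$ and $U=0$ are optimal for every $\lambda$. Repeat (12) until $\chi$ is negligible. Restore the costs.

*Step 2:* Apply Theorem 3 until the gap is negligible.

*Step 3:* Compute all the $\zeta_{ir}$ by simultaneous bisection, and compute $\chi$. If $\chi$ is not negligible, apply (12) and go to Step 2.

*Step 4:* Holding $U$, $\mu$ and the $\zeta_{ir}$ fixed, redefine each $\lambda_e$ as the root of

$$\rho_eH_e(\tilde x_e)=\mu\omega_e. \tag{13}$$

Replace $x$ by the repaired vector $\tilde x$. Erase the earlier descriptions of $\lambda$ and $x$.

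*Step 5:* If $\mu\le1/(4\nu)$, apply Lemma 4 and stop. Otherwise set $\mu\leftarrow(1-h)\mu$ and go to Step 3.

The widths stay between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$. Indeed $\epsilon\le H_e\le u_e+1$ and $1/n\le\omega_e\le10$, so (12) lowers very large widths and raises very small ones.

**Lemma 5.** *Let $x$ and $U$ be optimal for $\lambda$. Then (12) multiplies $E$ by at most $1-\Omega(L^{-4})$. Both $\eta\chi/2$ and the gap of $(x,U)$ for the new widths are at most the old value of $E$.*

**Proof.** Let $\rho'$ be the new widths, and let $\beta_e=L|\rho'_e-\rho_e|/\rho'_e$. Then $\beta_e\le2L|\delta_e|\le\frac14$. Optimality gives $(\rho_eH'_e(x_e)-V_e)\Delta\le0$ whenever $0\le x_e+\Delta\le u_e$. By (2) and (3), the new gap on $e$ is

$$\max_\Delta\{(\rho_e'H_e'(x_e)-V_e)\Delta-\rho'_eB_e(x_e+\Delta,x_e)\}\le\rho'_e\max_\Delta\Big\{\beta_e|\Delta|-\frac{\Delta^2}{2(\sigma_e+|\Delta|)}\Big\}\le\rho_e'\beta_e^2\sigma_e.$$

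So the new total gap $\Gamma^{\rm new}$ is at most $8L^2\sum w_e\delta_e^2\le8L^2\eta^2\chi$.

Weak duality gives $\min f_{\lambda+\delta}\ge f_{\lambda+\delta}(x)-\Gamma^{\rm new}$. Together with (5), this yields

$$\Phi_\mu(\lambda+\delta)-\Phi_\mu(\lambda)\le\sum(w_e-\mu\omega_e)\delta_e+O(L^2)\sum(w_e+\mu\omega_e)\delta_e^2\le-\eta\chi/2.$$

Thus $\Gamma^{\rm new}\le\eta\chi/2\le E$.

Finally, $\mu\omega_e/w_e\le\Lambda^{O(1)}$. Hence each term of (7) is $O(L)$ times the corresponding term of $\chi$, and $E=O(L\chi)$. The decrease $\eta\chi/2$ is therefore $\Omega(L^{-4}E)$. ∎

**Theorem 4.** *Let the network have no parallel arcs and have finite integer data, and let $1\le q\le n$. The algorithm is deterministic, uses $\tilde O(nq)$ bits of memory, and makes $\tilde O(\sqrt{n/q})$ passes. It either finds that (P) is infeasible, or finds optimal potentials for (D) and outputs an optimal integral flow for (P). No bound on computing time is asserted.*

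**Proof.** We first show that the triple is close whenever Step 2 is entered. By (7) and Lemma 5, Step 1 makes $\tilde O(1)$ updates and leaves $E$ negligible for zero costs. Restoring the costs changes $\Phi_\mu$ by at most $Z$ at every point. After that $E\le2Z$ and $\Gamma\le Z$, so the triple is close. Step 2 preserves closeness. By Lemma 5, so does Step 3.

Consider Step 4. With $V_e$ fixed, $H_e(\tilde x_e)$ is nondecreasing in $\rho_e$. So the left side of (13) increases with $\lambda_e$ at a rate of at least $\rho_e\epsilon$. With the $\zeta_{ir}$ fixed, the right side is nonincreasing, by (4). The old $\lambda_e$ satisfies (13) up to negligible error, because $\chi$ and the gap are negligible. Hence Step 4 changes $\lambda$ and $x$ negligibly.

At Step 5 we thus have $w=\mu\omega$, up to negligible error. For the new parameter $\mu'=(1-h)\mu$, inequality (7) gives

$$E\le\mu\nu\{(1-h)\log(1-h)+h\}\le\mu\nu h^2\le q\mu'/2.$$

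The triple is again close.

For each value of $\mu$, Lemma 5 bounds the number of executions of Step 3 by $\tilde O(1)$. Each execution of Step 2 applies Theorem 3 at most $\tilde O(1)$ times. We retain the data of these applications and updates, which take $\tilde O(nq)$ bits in all. When an arc is read, its current width and flow are computed by replaying them. Step 4 replaces this record by $\tilde O(n)$ bits, so the memory does not accumulate.

Each value of $\mu$ therefore costs $\tilde O(1)$ passes. There are $O(L/h)=\tilde O(\sqrt{n/q})$ values.

At the end we use $H_e\ge0$, which gives $D(U)\ge D_\lambda(U)$. Up to negligible error,

$$c\cdot x-D(U)\le\sum w_e=\mu\nu\le\tfrac14.$$

Lemma 4 completes the proof. ∎

**Corollary 1.** *Let $0\le\gamma\le1$. On networks without parallel arcs and with polynomially bounded integer data, the minimum cost flow, maximum flow, transportation and assignment problems can be solved exactly with $\tilde O(n^{1+\gamma})$ memory in $\tilde O(n^{(1-\gamma)/2})$ passes.*

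For example, $\tilde O(n^{4/3})$ memory and $\tilde O(n^{1/3})$ passes suffice. For these networks this improves both bounds of [4] at once.

**Corollary 2.** *Let the arcs of such a network be divided between two parties, and let $1\le r\le\sqrt n$. The parties can find the optimal cost and optimal potentials deterministically, in $\tilde O(r)$ rounds and with $\tilde O(n^2/r)$ bits of communication.*

**Proof.** Take $q=n/r^2$. The parties exchange the contents of the memory twice in each pass. ∎

For $r=\sqrt n$ this is the $\tilde O(n^{3/2})$ bound that [4] and [7] obtain with randomization.

## 6. Some comments

The absence of parallel arcs is used in three places. It gives $\omega_e\ge1/n$ and bounds the degrees in Theorem 1. It makes the anchors large in Theorem 2(a). It ensures that a fan spreads its flow over $q$ different nodes in Theorem 2(c). We have not proved Theorem 4 for multigraphs.

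The theorem concerns memory and passes only. The search for a cut in Lemma 2 is exhaustive, and we have not tried to keep the powers of $L$ small. For data with very many digits, the linear dependence on their length in [4] may be preferable.

We do not know whether $n/\sqrt S$ passes are necessary with memory $S$. The lower bound of Guruswami and Onak [8] for perfect matching is only $\Omega(\log n/\log\log n)$ passes at memory $\tilde O(n)$. Our method also leaves open whether $n^{1/2-\Omega(1)}$ passes are possible for (P) at that memory.
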